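# Convex penalized regression is Lipschitz in its penalty parameters: a proof by comparing slopes

Claude

*Autonomous unpublished manuscript*

The source note [1] bounds how far a fit with an added ridge term moves when its $J$ penalty parameters change. Below, one chain of inequalities replaces both its smooth and its nonsmooth proof, for a convex loss and convex nonnegative penalties with bounded slopes.

One correction is unavoidable: **the constant printed in [1] is false in general for $J\ge2$.** The first lemma gives the printed bound when $J=1$, and for every $J$ once $K$ is replaced by $\sqrt J K$. The second lemma gives a counterexample, which also shows that this factor is optimal for even $J$.

## Lemma: parametric regression, smooth or nonsmooth convex penalties

Let the training set $T$ come from $y=g(x|\theta^*)+\epsilon$, with $\theta^*\in\mathbb R^p$. Fix $w>0$ and $\Lambda=[\lambda_{min},\lambda_{max}]^J$, where $\lambda_{min}>0$. The training criterion is

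$$L_T(\theta,\lambda)=\frac12\|y-g(\cdot|\theta)\|_T^2+\sum_{j=1}^J\lambda_j\Big(P_j(\theta)+\frac w2\|\theta\|_2^2\Big).$$

Assume that the loss term is convex in $\theta$ and that each $P_j:\mathbb R^p\to[0,\infty)$ is convex. The proof in [1] uses both assumptions, although its statement does not list them. For $\lambda\in\Lambda$ the criterion is then continuous, coercive and strictly convex, so it has a unique minimizer $\hat\theta_\lambda$. Put $\mathcal G(T)=\{\hat\theta_\lambda:\lambda\in\Lambda\}$.

Write $P_j'(\theta;\beta)$ for the right derivative of $m\mapsto P_j(\theta+m\beta)$ at $0$, which exists by convexity. Assume that for all $\theta\in\mathcal G(T)$ and $\beta\in\mathbb R^p$,

$$\max_j|P_j'(\theta;\beta)|\le K\|\beta\|_2,\qquad \Big(\sum_{j=1}^JP_j'(\theta;\beta)^2\Big)^{1/2}\le K_2\|\beta\|_2 .$$

The second inequality is no extra restriction, since the first implies it with $K_2=\sqrt JK$. Set

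$$C=\frac12\|\epsilon\|_T^2+\lambda_{max}\sum_{j=1}^J\Big(P_j(\theta^*)+\frac w2\|\theta^*\|_2^2\Big),\qquad R=\sqrt{\frac{2C}{wJ\lambda_{min}}}.$$

Then every pair $\lambda^{(1)},\lambda^{(2)}\in\Lambda$ satisfies

$$\|\hat\theta_{\lambda^{(1)}}-\hat\theta_{\lambda^{(2)}}\|_2\le\|\lambda^{(2)}-\lambda^{(1)}\|_1\,\frac{K+wR}{wJ\lambda_{min}},\tag{1}$$

$$\|\hat\theta_{\lambda^{(1)}}-\hat\theta_{\lambda^{(2)}}\|_2\le\|\lambda^{(2)}-\lambda^{(1)}\|_2\,\frac{K_2+wR\sqrt J}{wJ\lambda_{min}}.\tag{2}$$

If in addition $\|g(\cdot|\theta_1)-g(\cdot|\theta_2)\|_\infty\le Lp^r\|\theta_1-\theta_2\|_2$ for all $\theta_1,\theta_2$, then $\|g(\cdot|\hat\theta_{\lambda^{(1)}})-g(\cdot|\hat\theta_{\lambda^{(2)}})\|_\infty$ is at most $Lp^r$ times either right side.

### Proof

Put $\theta=\hat\theta_{\lambda^{(1)}}$, $\beta=\hat\theta_{\lambda^{(2)}}-\theta$ and $f_i(m)=L_T(\theta+m\beta,\lambda^{(i)})$. We may assume $\beta\neq0$. Since $f_1$ is smallest at $0$ and $f_2$ is smallest at $1$, their one-sided slopes satisfy $f_2'(1-)\le0\le f_1'(0+)$.

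From $m=0$ to $m=1$, the slope of the ridge part of $f_2$ rises by $w\sum_j\lambda_j^{(2)}\|\beta\|_2^2$. The rest of $f_2$ is convex, so its slope does not fall. Hence

$$\begin{aligned}
wJ\lambda_{min}\|\beta\|_2^2&\le f_2'(1-)-f_2'(0+)\\
&\le f_1'(0+)-f_2'(0+)\\
&=\sum_{j=1}^J\big(\lambda_j^{(1)}-\lambda_j^{(2)}\big)\big(P_j'(\theta;\beta)+w\langle\theta,\beta\rangle\big),
\end{aligned}\tag{3}$$

where the equality holds because the loss cancels in $f_1-f_2$. Also $\|\theta\|_2\le R$, because

$$\tfrac12wJ\lambda_{min}\|\theta\|_2^2\le L_T(\theta,\lambda^{(1)})\le L_T(\theta^*,\lambda^{(1)})\le C.\tag{4}$$

So the vector with entries $P_j'(\theta;\beta)+w\langle\theta,\beta\rangle$ has maximum norm at most $(K+wR)\|\beta\|_2$ and Euclidean norm at most $(K_2+wR\sqrt J)\|\beta\|_2$. Apply Hölder's inequality in (3) and divide by $wJ\lambda_{min}\|\beta\|_2$ to get (1) and (2). Multiplying by $Lp^r$ gives the claim about $g$. ∎

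### Comparison with the printed bound

In this notation, both lemmas of [1] assert

$$\|\hat\theta_{\lambda^{(1)}}-\hat\theta_{\lambda^{(2)}}\|_2\le\|\lambda^{(2)}-\lambda^{(1)}\|_2\,\frac{K+wR\sqrt{1+J\rho}}{wJ\lambda_{min}},\qquad\rho=\frac{\lambda_{max}}{\lambda_{min}},\tag{$*$}$$

together with its consequence for $g$.

They assume the bound $K\|\beta\|_2$ on $|\partial_mP_j(\theta+m\beta)|$ throughout $\mathbb R^p$. This implies our hypothesis even if it is imposed only where the derivative exists, because a one-sided slope of a convex function lies between its derivatives at points on either side. Conditions 1–3 of the nonsmooth lemma in [1] are not needed.

The proof in [1] bounds each of $J$ partial derivatives and then uses that same number for the Euclidean norm of the gradient. This drops a factor $\sqrt J$. The calculation really supports $(*)$ with $\|\lambda^{(2)}-\lambda^{(1)}\|_1$ on the right, and (1) implies that statement.

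Since $\sqrt J<\sqrt{1+J\rho}$, inequality (2) always gives $(*)$ with $\sqrt JK$ in place of $K$. It gives $(*)$ **exactly as printed** in each of the following cases.

- **One penalty.** If $J=1$, take $K_2=K$.
- **Penalties on disjoint blocks of coordinates.** If $P_j$ depends only on the block $B_j$, then $|P_j'(\theta;\beta)|\le K\|\beta_{B_j}\|_2$. Summing squares shows that we may take $K_2=K$.
- **A wide parameter range.** If $K\le wR(\sqrt\rho-1)$, then $\sqrt J(K+wR)\le wR\sqrt{J\rho}$. For fixed $K,w,J,\lambda_{max}$ and $C>0$, this covers all sufficiently small $\lambda_{min}$.

### Comparison with earlier proofs

Restricting to the line through the two fits, and comparing with $\theta^*$ as in (4), are ideas from [1]. That note goes on to differentiate a path of minimizers implicitly and, for nonsmooth penalties, to join smooth pieces of the path. Feng and Simon [2, Lemmas 1 and 2] prove related bounds for additive models under Hessian and piecewise smoothness conditions. The proof above uses no path.

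The shortest earlier route I know compares function values. It first proves that a strongly convex function grows quadratically away from its minimizer. For the sharp constant it applies this to both criteria and adds the results. It then needs a Lipschitz estimate for the difference of the criteria between the two fits. Versions appear in Bonnans and Shapiro [3, Proposition 4.32] and Mairal [4, Lemmas B.5 and B.6]. The closest is Mizota, Hamada and Ichiki [5, Lemmas 6 and 11], who treat nonsmooth weighted sums and deduce a Hölder bound. Li and Singer [6, Lemma 8] treat a single Lipschitz penalty.

Chain (3) removes both the growth lemma and the Lipschitz estimate. It ends directly in the slopes that the hypothesis bounds, evaluated at a single fit.

The principle behind (3) is not new. It is the classical strong monotonicity of the derivative of a strongly convex function. One-point estimates of this kind are also standard for convex perturbations in online learning [7]. Here the perturbation $f_1-f_2$ need not be convex. This costs nothing on a line, where one-sided slopes add and subtract without any subdifferential calculus.

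## Lemma: the printed constant fails for several penalties

Fix $J\ge2$, let $N=2\lfloor J/2\rfloor$, and let $0\le c<\sqrt N$. There is a linear model with $p=1$ for which $(*)$ fails even with $cK$ in place of $K$. Its penalties are infinitely differentiable, convex and nonnegative, and they satisfy the slope bound everywhere with $K=1$.

In particular, $(*)$ is false for every $J\ge2$, and for even $J$ the replacement $\sqrt JK$ is the smallest valid multiple of $K$.

### Proof

Let $h$ be the convolution of $|u|$ with a smooth even probability density supported in $[-\frac12,\frac12]$. Then $h$ is smooth, convex and nonnegative, $|h'|\le1$, and $h(u)=u$ for $u\ge\frac12$.

Put $s_j=(-1)^j$ for $j\le N$, and $s_J=0$ if $J$ is odd. Thus $\sum_js_j=0$ and $\sum_js_j^2=N$. For $0<w<1$, take

$$g(x|\theta)=x\theta,\qquad\theta^*=0,\qquad P_j(\theta)=h(1+s_j\theta),\qquad\Lambda=\big[1-\tfrac w2,\,1+\tfrac w2\big]^J,$$

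with the single training sample $(x,y)=(w,0)$. Then $C=J\lambda_{max}$, so $wR=\sqrt{2w\rho}$.

Choose $\lambda_j^{(1)}=1$ and $\lambda_j^{(2)}=1-ws_j/2$. The coordinates of each vector sum to $J$, so for $|\theta|\le\frac12$,

$$L_T(\theta,\lambda^{(i)})=J+\theta\sum_{j=1}^J\lambda_j^{(i)}s_j+\frac{w(J+w)}2\theta^2 .$$

The linear coefficient is $0$ for $i=1$ and $-wN/2$ for $i=2$. Both stationary points lie in $(-\frac12,\frac12)$, so by convexity they are the global minimizers:

$$\hat\theta_{\lambda^{(1)}}=0,\qquad\hat\theta_{\lambda^{(2)}}=\frac N{2(J+w)}.$$

Since $\|\lambda^{(2)}-\lambda^{(1)}\|_2=w\sqrt N/2$, the proposed bound reads

$$\frac N{2(J+w)}\le\frac{\sqrt N}{2J(1-w/2)}\Big(c+\sqrt{2w\rho(1+J\rho)}\Big).$$

As $w\to0$ we have $\rho\to1$. The left side tends to $N/(2J)$ and the right side to the smaller number $c\sqrt N/(2J)$. So the bound fails for small $w$. ∎

For example, with $J=2$, $c=1$ and $w=0.01$, the left side exceeds $0.49$ and the right side is below $0.45$. In the same family, (1) and (2) with $K_2=\sqrt N$ both become equalities as $w\to0$.

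Convexity of the loss cannot be dropped from the first lemma. Take $J=p=1$, $w=2$, $P_1=0$, $g(x|\theta)=\theta^2$ and one observation $y=1$. Every minimizer has $|\hat\theta_\lambda|=\sqrt{\max(1-\lambda,0)}$, which is not Lipschitz at $\lambda=1$. Nonnegativity cannot simply be dropped either: subtracting a large constant from a penalty leaves the fits unchanged but makes $C$ negative.

## Example penalties

**Ridge.** For $P_j(\theta)=\|\theta\|_2^2$, inequality (4), which does not involve $K$, gives

$$|P_j'(\theta;\beta)|=2|\langle\theta,\beta\rangle|\le2R\|\beta\|_2\qquad\text{for }\theta\in\mathcal G(T).$$

So no separate bound on the fits has to be assumed.

The remaining penalties are seminorms, for which the triangle inequality gives $|P_j'(\theta;\beta)|\le P_j(\beta)$.

**Lasso.** For $P_j(\theta)=\|\theta\|_1$,

$$|P_j'(\theta;\beta)|\le\|\beta\|_1\le\sqrt p\,\|\beta\|_2 .$$

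**Generalized lasso.** For $P_j(\theta)=\|D\theta\|_1$, where $D$ has $q$ rows and largest singular value $\sigma$,

$$|P_j'(\theta;\beta)|\le\|D\beta\|_1\le\sqrt q\,\sigma\|\beta\|_2 .$$

**Group lasso.** For $P_j(\theta)=\|\theta_{B_j}\|_2$,

$$|P_j'(\theta;\beta)|\le\|\beta_{B_j}\|_2 .$$

With disjoint groups we may take $K=K_2=1$, and $(*)$ holds as printed.
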